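# A note on the convergence of Benders Decomposition with feasibility restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short convergence proof is given for the feasibility restoration of Grothey, Leyffer and McKinnon, for feasible smooth convex programs over compact polyhedra. The multipliers of the relaxed subproblems are removed by a sign argument and never have to be estimated. With the original fixed tolerance, every limit point has feasible complicating variables, an objective value no greater than the optimum, and a constraint violation within the relaxation tolerance. An example shows that exact optimality, as originally stated, is false for a fixed tolerance. The same proof gives exact optimality of every limit point of the complicating variables when the tolerance is reduced by a simple rule. The results require a fixed bound in the algorithm's multiplier test, and a condition on the feasibility cuts which always holds for the $\ell_1$ and $\ell_\infty$ feasibility problems. Neither requirement can be omitted.

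**Keywords:** Convex Programming, Benders Decomposition, Feasibility Restoration, Cutting Planes.

## 1 Introduction

This note concerns Theorem 3.1 of Grothey, Leyffer and McKinnon [5], which states that Benders Decomposition with their feasibility restoration converges to an optimal solution. We first recall the method. The problem is

$$
(P)\qquad f^*:=\min\{f(x,y)\;:\;c(x,y)\le 0,\ (x,y)\in X\times Y\},
$$

with complicating variables $y$, under the following assumptions.

**A1** $f$ and the components $c_i$ of $c$ are convex and continuously differentiable.

**A2** $X$ and $Y$ are compact polyhedra.

**A3** $(P)$ has a feasible point.

These are weaker than the assumptions of [5], which include second derivatives and a Slater point.

For $y\in Y$ and a vector $r\ge0$, consider the subproblem

$$
(R(y,r))\qquad \min\{f(x,y)\;:\;c(x,y)\le r,\ x\in X\}.
$$

Write $S(y)$ for $R(y,0)$ and $v(y)$ for its value. A *multiplier* at a solution $x$ is a vector $\lambda\ge0$ such that $\lambda\cdot(c(x,y)-r)=0$ and $x$ minimizes $f(\cdot,y)+\lambda\cdot c(\cdot,y)$ over $X$. By the Kuhn–Tucker theorem [9, §28], a multiplier exists if some point of $X$ satisfies the constraints strictly.

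Iteration $k$ finds a solution $x^k$ and a multiplier $\lambda^k$ of a subproblem $R(y^k,r^k)$. A superscript $k$ on $f$, $c$ or their gradients means evaluation at $(x^k,y^k)$. The resulting *optimality cut* is

$$
\eta\ \ge\ f^k+\lambda^k\cdot c^k+w^k\cdot(y-y^k),\qquad w^k=\nabla_yf^k+\sum_i\lambda_i^k\nabla_yc_i^k. \tag{1}
$$

An iteration may also solve a feasibility problem. This returns a point $\hat x^k\in X$ and multipliers $\mu^k\ge0$ such that $\hat x^k$ minimizes $\mu^k\cdot c(\cdot,y^k)$ over $X$. With $\hat c^k=c(\hat x^k,y^k)$, the *feasibility cut* is

$$
0\ \ge\ \theta^k+g^k\cdot(y-y^k),\qquad \theta^k=\mu^k\cdot\hat c^k,\quad g^k=\sum_i\mu_i^k\nabla_yc_i(\hat x^k,y^k). \tag{2}
$$

Any feasibility problem with the following property may be used.

**A4** $\theta^k\ge\max_i\hat c_i^k$ for all $k$, and the slopes $g^k$ are uniformly bounded.

For the usual choices, which minimize $\sum_ic_i^+$ or $\max_ic_i^+$ over $X$, this is automatic. Their optimality conditions give $0\le\mu_i^k\le1$, with $\theta^k$ equal to the optimal value. The form used in [5] also allows weights on some constraints while the others are enforced. It satisfies **A4**, after scaling $\mu^k$, if the weights are bounded away from zero and the slopes are bounded. The latter is asserted without proof in [5, Remark 3.2]; see Section 3.1.

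Fix $y^0\in Y$, $m_1>1$, $\epsilon_1>0$, $\epsilon_2\ge0$ and $0<M<\infty$, and write $\mathbf 1=(1,\dots,1)$.

> **Benders Decomposition with Feasibility Restoration**
>
> Set $U=\infty$. For $k=0,1,\dots$, choose a tolerance $\tau_k>0$ and do the following.
>
> 1. *Regular iteration.* If $S(y^k)$ yields a solution $x^k$ and a multiplier with $\|\lambda^k\|_1\le M$, set $r^k=0$, $\hat c^k=c^k$, $\hat x^k=x^k$ and $U=\min(U,f^k)$.
> 2. *Restoration iteration.* Otherwise solve the feasibility problem and add the cut (2). Set $r^k=m_1\max(\tau_k\mathbf 1,\hat c^k)$, componentwise, and solve $R(y^k,r^k)$.
> 3. Add the cut (1). Minimize $\eta$ subject to $y\in Y$ and all cuts so far, and let $(L^k,y^{k+1})$ be any solution of this master problem.
> 4. Stop if $U-L^k<\epsilon_2$.

In step 2 we have $\hat c^k<r^k$, so $\lambda^k$ exists. The algorithm of [5] uses the **fixed tolerance** $\tau_k=\epsilon_1$. The constant $M$ makes its test for "bounded multipliers" explicit. The proof in [5] also takes this bound to be independent of $k$.

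Convergence of Benders Decomposition without restoration is studied by Geoffrion [4], Hogan [6], and Flippo and Rinnooy Kan [2]. As [5] shows, that method can fail on convex problems with infeasible subproblems. Zhang and Sun [10] handle non-Lipschitz value functions by a different method, which needs a sufficiently large exact penalty parameter.

The only earlier proof we know for the algorithm above is that of [5]. It bounds the multipliers of the relaxed subproblems by Gauvin's theorem [3], and then appeals to continuity of the value function. The proof below uses no such bound and no regularity of the value function. It follows the classical cutting plane argument of Cheney and Goldstein [1] and Kelley [7], in which a cut is tested at a later, nearby iterate. The additional observation is that, in such a test, the relaxation gives every multiplier a positive coefficient.

Section 2 shows that the theorem of [5] is false if it is read as exact optimality with a fixed tolerance. Section 3 proves optimality up to the tolerance for the unchanged algorithm, and exact optimality for a vanishing tolerance. The proof there does not depend on Section 2.

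## 2 Convergence to non-optimal points with a fixed tolerance

Given $\epsilon_1>0$ and $m_1>1$, put $\sigma=\epsilon_1/4$ and consider

$$
(P_1)\qquad \min\{-x-y\;:\;\sigma(x^2+y^2-1)\le0,\ x\in[-1,1],\ y\in[0,2]\}.
$$

This problem satisfies all the assumptions of [5], and $f^*=-\sqrt2$.

**Lemma 2.1** With the fixed tolerance, the $\ell_1$ feasibility problem and $y^0=2$, the iterates satisfy $y^{k+1}=\frac12(y^k+1/y^k)>1$.

**Proof:** Suppose that $y^0,\dots,y^k>1$. Then $S(y^k)$ is infeasible, $\hat x^k=0$, and (2) reads $y\le\frac12(y^k+1/y^k)$. This bound lies strictly between $1$ and $y^k$, so it is the tightest so far.

On $X\times Y$ we have $c\le4\sigma<r^k$. Hence $x^k=1$ and $\lambda^k=0$, and every optimality cut is $\eta\ge-1-y$. The master problem therefore selects the largest permitted $y$. $\square$

The algorithm never stops, since $U$ remains infinite. Its iterates converge to $\bar y=1$, where $v(\bar y)=-1>f^*$.

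### 2.1 Significance for the original theorem

Remarks 3.1 and 3.3 of [5] already warn that the argument there aims only at $v(\bar y)\le f^*+\epsilon_1m$, where $m$ bounds the multipliers and slopes of the optimality cuts. In $(P_1)$ one can take $m=1$, so this estimate also fails when $\epsilon_1<\sqrt2-1$.

The step at fault identifies $\lim f^k$ with $v(\bar y)$. The numbers $f^k$ are values of *relaxed* subproblems, and here they tend to $-2$. Without that step, the argument of [5] concludes that $\lim f^k\le f^*+\epsilon_1m$. Theorem 3.1(i) below proves this with the error term removed, and Remark 3.1 gives a valid estimate for $v(\bar y)$.

## 3 Convergence of the feasibility restoration

Assume **A1**–**A4**. Let $K>0$ bound the Euclidean norms of

- $\nabla_yf$ and all $\nabla_yc_i$ on $X\times Y$,
- the slopes $g^k$, and
- the slopes $w^k$ of the *regular* iterations.

Such a constant exists by compactness, **A4** and the test in step 1. Nothing is assumed about the size of $\lambda^k$ or $w^k$ in restoration iterations.

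The first lemma is the standard validity of Benders cuts (compare [4] and [5, Lemma 3.4]).

**Lemma 3.1** Every master problem has a solution, the values $L^k$ are nondecreasing, and $L:=\sup_kL^k\le f^*$.

**Proof:** Let $(x^*,y^*)$ solve $(P)$ and put $\ell=f+\lambda^k\cdot c$. Since $x^k$ minimizes $\ell(\cdot,y^k)$ over $X$, we have $\nabla_x\ell(x^k,y^k)\cdot(x^*-x^k)\ge0$. Convexity then gives

$$
f^*\ \ge\ \ell(x^*,y^*)\ \ge\ \ell(x^k,y^k)+w^k\cdot(y^*-y^k).
$$

Thus $(\eta,y)=(f^*,y^*)$ satisfies (1). The same argument with $0$, $\mu^k\cdot c$, $\hat x^k$ in place of $f^*$, $\ell$, $x^k$ shows that it satisfies (2). The claims follow because $Y$ is compact, each master problem contains an optimality cut, and cuts are never removed. $\square$

The second lemma says that an iterate is nearly optimal if a later iterate comes close to it.

**Lemma 3.2** If $j<k$ and $d:=K\|y^k-y^j\|\le\tau_j$, then

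$$
f^j\le L+d,\qquad c^j\le m_1\tau_j\mathbf 1,\qquad \hat c^j\le d\,\mathbf 1 .
$$

**Proof:** The point $(L^{k-1},y^k)$ satisfies the cuts of iteration $j$, and hence so does $(L,y^k)$.

If iteration $j$ is regular, then $\hat c^j=c^j\le0$ and $\lambda^j\cdot c^j=0$, so (1) gives $L\ge f^j-d$.

Otherwise **A4** and (2) give $\max_i\hat c_i^j\le\theta^j\le d\le\tau_j$. Hence $c^j\le r^j=m_1\tau_j\mathbf 1$. Since $\lambda^j\cdot c^j=\lambda^j\cdot r^j$, the cut (1) becomes

$$
L\ \ge\ f^j+\nabla_yf^j\cdot(y^k-y^j)+\sum_i\lambda_i^j\Big[m_1\tau_j+\nabla_yc_i^j\cdot(y^k-y^j)\Big].
$$

Each bracket is at least $m_1\tau_j-d>0$. Dropping the sum gives $L\ge f^j-d$. $\square$

For exact convergence the tolerance should tend to zero more slowly than the distance between nearby iterates. The following **vanishing tolerance** achieves this without solving any additional subproblems.

> Set $\tau_k=\epsilon_1/p_k$, where $p_k$ is the least integer $p\ge1$ for which no $j<k$ has both $p_j=p$ and $\|y^k-y^j\|\le p^{-2}$.

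Counting well separated iterates in a compact set is a familiar device in the analysis of cutting plane methods; see Lan [8, Proposition 1].

**Theorem 3.1** Assume **A1**–**A4**. If the algorithm stops, the point that defines $U$ is feasible and $U<f^*+\epsilon_2$. Otherwise limit points exist, and the following statements hold.

(i) With the fixed tolerance, at every limit point $(\bar x,\bar y)$ of $(x^k,y^k)$ the subproblem $S(\bar y)$ is feasible and

$$
f(\bar x,\bar y)\le L\le f^*,\qquad c(\bar x,\bar y)\le m_1\epsilon_1\mathbf 1 .
$$

(ii) With the vanishing tolerance, $L^k\to f^*$ and every limit point $\bar y$ of $y^k$ is optimal, that is, $v(\bar y)=f^*$.

**Proof:** The claim on stopping follows from $L^k\le f^*$. Limit points exist by **A2**.

(i) Take a subsequence along which $(x^j,y^j)\to(\bar x,\bar y)$ and $\hat x^j$ converges to some $\hat x\in X$. Apply Lemma 3.2 to consecutive indices $j<k$ of this subsequence. This is eventually allowed because $d\to0$. In the limit we obtain the two displayed inequalities and $c(\hat x,\bar y)\le0$.

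(ii) Iterates with the same value $p_k=p$ are more than $p^{-2}$ apart. Since $Y$ is compact, there are finitely many of them, so $p_k\to\infty$.

Once $p_k>1$, its minimality provides an index $j=j(k)<k$ with $p_j=p_k-1$ and $\|y^k-y^j\|\le p_j^{-2}$. For large $k$ we then have $d\le Kp_j^{-2}\le\epsilon_1/p_j=\tau_j$, so Lemma 3.2 applies.

Take a subsequence along which $y^k\to\bar y$ and $x^{j(k)}$ converges to some $\bar x\in X$. Then $y^{j(k)}\to\bar y$, while $d$ and $\tau_{j(k)}$ tend to zero. The lemma gives $c(\bar x,\bar y)\le0$ and $f(\bar x,\bar y)\le L$. Therefore

$$
f^*\le v(\bar y)\le f(\bar x,\bar y)\le L\le f^*.\qquad\square
$$

**Remark 3.1** Multipliers turn (i) into error estimates. If $S(\bar y)$ has a multiplier $\bar\lambda$, then

$$
v(\bar y)\le f(\bar x,\bar y)+\bar\lambda\cdot c(\bar x,\bar y)\le f^*+m_1\epsilon_1\|\bar\lambda\|_1 .
$$

This is a valid form of the estimate sought in [5]. Under the Slater condition of [5], $(P)$ itself has a multiplier $\lambda^*$, so $f^*\le f+\lambda^*\cdot c$ on $X\times Y$. Hence

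$$
f^*-m_1\epsilon_1\|\lambda^*\|_1\le f(\bar x,\bar y)\le L\le f^* .
$$

The error in the limiting objective value and in the lower bound is thus $O(\epsilon_1)$, however large the subproblem multipliers become.

**Remark 3.2** In [5] the slopes are obtained as multipliers of a constraint $y=y^k$. They equal those in (1) and (2) when the redundant constraint $y\in Y$ is given multiplier zero. Any other uniformly bounded choice adds to each cut a term $\nu^k\cdot(y-y^k)$ that is nonpositive on $Y$. The proof then holds with a larger $K$.

### 3.1 Further discussion

The following examples show that Theorem 3.1(i) fails without either half of **A4**, and also without the fixed bound $M$. All of them satisfy the smoothness, compactness and Slater assumptions of [5]. As before, $\sigma=\epsilon_1/4$ and the tolerance is fixed.

#### 3.1.1 Zero weights

Add the constraint $\sigma(y-\frac12)\le0$ to $(P_1)$ and give it weight zero in the feasibility problem. The run in Lemma 2.1 is unchanged, and its limit $\bar y=1$ is now infeasible.

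#### 3.1.2 Unbounded feasibility slopes

Let $X=[-1,1]$, $Y=[-1,1]^2$ and $c_1=\sigma(x^2+\|y\|^2-1)$. Define

$$
t_k=1-\cos2^{-k-1},\qquad u^k=\sqrt{1-t_k^2}\,\big(\cos2^{-k},\ \sin2^{-k}\big).
$$

Then $0<t_k<\frac12$ and $u^k\to(1,0)$. For $j<k$ the angle between $u^j$ and $u^k$ lies in $[2^{-j-1},2^{-j}]$, so

$$
u^j\cdot u^k\le1-t_j. \tag{3}
$$

Take $f=0$ and $c_2=\sigma(\frac12-x)$, and let the feasibility problem minimize $c_2^+$ subject to $c_1\le0$. At $y=u^j$ the subproblem is infeasible, $\hat x^j=t_j$, and the two cuts are

$$
u^j\cdot y\le1-t_j/2,\qquad \eta\ge0.
$$

By (3), $y^k=u^k$ is a possible run. Its limit $(1,0)$ is infeasible. Thus Remark 3.2 and Lemma 3.2 of [5] do not hold for every feasibility problem admitted there.

#### 3.1.3 No fixed bound in the multiplier test

Keep $X$, $Y$ and $c_1$, but drop $c_2$ and take $f=-x$, so that $f^*=-1$. Let step 1 accept any finite multiplier, and let $\epsilon_2\le\frac12$.

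The start $y^0=(1,1)$ produces the cuts $\eta\ge-1$ and $y_1+y_2\le\frac32$. At $y=u^j$ the iteration is regular, with $x^j=t_j$ and the cut

$$
\eta\ge(u^j\cdot y-1)/t_j .
$$

By (3), $(\eta,y)=(-1,u^k)$ solves the master problem of iteration $k-1$ for every $k\ge1$. This run never stops, since $U>-\frac12$, and $f^k\to0>f^*$.
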